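# Sharp Stability Limits for Nonlinear Inversion of Truncated Fourier Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null-space networks and learned regularizers solve an underdetermined inverse problem by approximating a nonlinear right inverse of the forward operator. The Banach space theory of null-space networks by Haltmeier and Nguyen assumes that the kernel is complemented. We determine what is lost without this assumption for the restriction of the Fourier transform to a frequency window. The noise is deterministic, with size $\delta$ in the quotient norm, and we consider signal classes whose data are dense in the unit ball.

For signals in $L^p(\mathbb R^d)$, with $d\ge2$ and $1<p<\infty$, and any bounded window with $C^1$ boundary, every reconstruction method has worst-case error at least $c\,\delta^{\min\{p/2,\,2/p\}}$ on every bounded class of this kind. Tikhonov regularization attains this rate on the minimal norm solutions. This is a nonlinear version of Fefferman's ball multiplier theorem with the sharp exponent. For bounded periodic signals and the frequencies $\{0,\dots,N\}^d$, we show that the optimal error in the supremum norm has order $\min\{1,\delta\log^dN\}$.

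## 1 Introduction

We study the problem

$$\text{estimate } x\in\mathbb X \quad\text{from}\quad y^\delta=\mathbf Ax+\xi,\qquad \|\xi\|\le\delta, \tag{1.1}$$

where $\mathbb X$ is an $L^p$ space and $\mathbf Ax=\hat x|_\Omega$ is the Fourier transform of $x$ on a window $\Omega$. This is the basic model of magnetic resonance imaging. Cartesian acquisition covers a box, while radial and spiral acquisitions cover a disc or a ball.

We equip $\mathbb Y=\operatorname{ran}(\mathbf A)$ with the quotient norm. Noise of level $\delta$ is then the trace in the data of an image perturbation of size $\delta$. Since $\mathbf A$ is onto, the only difficulty in (1.1) is to choose the missing frequencies in a stable way.

### 1.1 Learned right inverses

Haltmeier and Nguyen [8] describe reconstruction as the choice of a right inverse of $\mathbf A$, followed by its stable approximation. They analyze two ways of learning the right inverse: null-space networks [17] and network Tikhonov (NETT) regularization [12]. Their null-space theory requires $\ker(\mathbf A)$ to be complemented. For a surjective operator it then produces a Lipschitz right inverse, and hence the error $O(\delta)$. They point out that complements may fail to exist in $L^p$ for $p\neq2$, and they illustrate the projection layer with the subsampled Fourier transform [8, Sections 2.1 and 3.1].

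This raises the question of how stable a right inverse for Fourier data can be when the kernel has no complement. A network is not restricted to linear maps, so the missing projection need not by itself cause a large loss.

### 1.2 Main results

We call a signal class *exhaustive* if its data are dense in the unit ball of $\mathbb Y$. The image of that ball under any right inverse is an example. Put

$$\mu:=\min\{p/2,\;2/p\}.$$

- **Smooth windows.** Let $d\ge2$, $1<p<\infty$, and let $\Omega$ be bounded with $C^1$ boundary. On a bounded exhaustive class, every method has error at least $c\,\delta^\mu$, and this rate is attained (Theorem 4.3). For any method, the signals that are recovered at a faster rate have a meagre set of data (Corollary 4.4). At each fixed noise level, the lower bound also holds for finitely many Fourier coefficients at sufficiently high resolution (Corollary 4.5).
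- **Cubic windows.** For $1<p<\infty$, a box admits a bounded linear right inverse by the theorem of M. Riesz. In $L^\infty(\mathbb T^d)$ with frequencies $\{0,\dots,N\}^d$, the optimal error over all methods and exhaustive classes has order $\min\{1,\delta\log^dN\}$ (Theorem 5.2). Up to a constant, nothing improves on the better of the partial Fourier sum and the zero map.

The lower bounds make no assumption on the architecture, the training or the continuity of the method.

### 1.3 Earlier work

Fefferman [5] showed that the indicator function of a ball is not an $L^p$ multiplier for $p\ne2$ and $d\geq 2$. By averaging over translations [16], the kernel of $\mathbf A$ is then uncomplemented, and linearization [2] excludes Lipschitz right inverses. To our knowledge this was the strongest known obstruction for this operator. It rules out the exponent $1$, but it leaves open every smaller exponent and rates such as $\delta\log(1/\delta)$.

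The upper bound $\delta^\mu$ is essentially the classical Hölder continuity of metric projections in $L^p$ [2, 3]. The same exponents occur as thresholds in Naor's work on the extension of Hölder maps [15]. For cubic windows, the Lozinski–Kharshiladze theorem [4] treats linear methods. Kalton [10] found quotient maps with no uniformly continuous right inverse on the unit ball. Our contribution is the two sharp lower bounds for Fourier data.

In regularization theory, uncomplemented kernels enter the classification of ill-posedness in [9]. Convergent approximations of the minimal norm right inverse are studied in [14], and null-space networks built on nonlinear selections are introduced in [13]. It is known that accurate recovery of two distant signals with similar data forces instability [7]. We show that every exhaustive class of the types above contains such pairs, and we find their precise scale.

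### 1.4 Outline

Section 2 fixes the setting and proves the upper bound. Section 3 constructs Besicovitch configurations with sharp moment bounds. Smooth windows are treated in Section 4 and cubic windows in Section 5. Section 6 discusses the scope of the results.

## 2 Preliminaries

All spaces are complex, $\langle u,v\rangle=\int u\bar v$, and $p'$ is the conjugate exponent of $p$. Throughout, $\mathbf A\colon\mathbb X\to\mathbb Y$ is a linear surjection between Banach spaces with $\|y\|=\inf\{\|x\|:\mathbf Ax=y\}$. The closed unit ball of $\mathbb Y$ is $B_{\mathbb Y}$.

### 2.1 Reconstruction methods

**Definition 2.1 (Error and exhaustive classes).** A *reconstruction method* is any family of maps $\mathbf R_\delta\colon\mathbb Y\to\mathbb X$, $\delta>0$. For $x\in\mathbb X$ and $\mathbb M\subseteq\mathbb X$ we set

$$\operatorname{err}(x,\delta):=\sup_{\|y^\delta-\mathbf Ax\|\le\delta}\|x-\mathbf R_\delta(y^\delta)\|,\qquad \operatorname{err}(\mathbb M,\delta):=\sup_{x\in\mathbb M}\operatorname{err}(x,\delta).$$

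The class $\mathbb M$ is *exhaustive* if $B_{\mathbb Y}\subseteq\overline{\mathbf A(\mathbb M)}$.

Any other data norm with $\|\mathbf A\|\le1$ admits at least as much noise. Our lower bounds therefore remain valid when the noise is measured in such a norm.

**Lemma 2.2 (Error bounds imply stability).** *Let $\mathbb M$ be exhaustive and $y,y'\in B_{\mathbb Y}$. If $x,x'\in\mathbb M$ satisfy $\|\mathbf Ax-y\|\le\delta/2$ and $\|\mathbf Ax'-y'\|\le\delta/2$, then*

$$\|x-x'\|\le2\operatorname{err}(\mathbb M,\delta)\bigl(1+\|y-y'\|/\delta\bigr).$$

*Proof.* Divide the segment from $y$ to $y'$ into $k=1+\lfloor\|y-y'\|/\delta\rfloor$ equal parts. Choose $x=x_0,x_1,\dots,x_k=x'$ in $\mathbb M$ with data within $\delta/2$ of the division points. The midpoint of $\mathbf Ax_i$ and $\mathbf Ax_{i+1}$ is within $\delta$ of both. Applying $\mathbf R_\delta$ to it gives $\|x_i-x_{i+1}\|\le2\operatorname{err}(\mathbb M,\delta)$. ∎

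We use three standard facts.

First, the radial retraction $\Pi(y)=y/\max\{1,\|y\|\}$ onto $B_{\mathbb Y}$ is $2$-Lipschitz and satisfies $\|y-\Pi(y)\|\le\|y\|^2$.

Second, let $\mathbb X=L^p$ and let $\Psi\in L^{p'}$ annihilate $\ker(\mathbf A)$. Then $\langle\mathbf Ax,\Psi\rangle:=\langle x,\Psi\rangle$ is well defined, and $|\langle y,\Psi\rangle|\le\|y\|\|\Psi\|_{p'}$.

Third, for independent random signs $\sigma_T$, a finite family $u=(u_T)_{T\in\mathcal T}$ in $L^r$, and $1\le r,k<\infty$, the Khintchine–Kahane inequality states that

$$\Bigl(\mathbb E\Bigl\|\sum_{T\in\mathcal T}\sigma_Tu_T\Bigr\|_r^k\Bigr)^{1/k}\le C_{r,k}\,S_r(u;\mathcal T),\qquad S_r(u;\mathcal T):=\Bigl\|\Bigl(\sum_{T\in\mathcal T}|u_T|^2\Bigr)^{1/2}\Bigr\|_r. \tag{2.1}$$

### 2.2 Minimal norm solutions

For $\mathbb X=L^p$ with $1<p<\infty$, let $\mathbf A^\dagger(y)$ be the solution of $\mathbf Ax=y$ with minimal norm. It satisfies $\|\mathbf A^\dagger(y)\|=\|y\|$. The next result is essentially known [2, 3], and we include its short proof.

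**Proposition 2.3 (Rate of Tikhonov regularization).** *Let $\mathbf R_\delta(y^\delta)$ be the minimizer of $\|\mathbf Ax-y^\delta\|^2+\delta\|x\|_p^p$. Then $\operatorname{err}(\mathbf A^\dagger(B_{\mathbb Y}),\delta)\le C_p\,\delta^\mu$ for $0<\delta\le1$.*

*Proof.* We first show that

$$\|\mathbf A^\dagger(y)-\mathbf A^\dagger(y')\|_p\le C\|y-y'\|^\mu\qquad\text{for }\|y\|,\|y'\|\le2. \tag{2.2}$$

Let $x,x',h$ be the minimal norm solutions for $y,y',y-y'$. Put $\Delta=x-x'$, $w=(|x|+|x'|)^{p-2}$ and $Q=\int w|\Delta|^2$, omitting the points where $x=x'=0$. The map $J(x)=|x|^{p-2}x$ satisfies the pointwise inequalities

$$c\,w|\Delta|^2\le\operatorname{Re}\bigl((J(x)-J(x'))\bar\Delta\bigr),\qquad|J(x)-J(x')|\le Cw|\Delta|.$$

By minimality, $J(x)$ and $J(x')$ annihilate $\ker(\mathbf A)$, which contains $\Delta-h$. Hence $Q\le C\int w|\Delta||h|$.

If $p\ge2$, Hölder's inequality gives $Q\le CQ^{1/2}\|h\|_p$, so $\|\Delta\|_p^p\le Q\le C\|h\|_p^2$. If $p<2$, then $(w|\Delta|)^{p'}\le w|\Delta|^2$, so $Q\le CQ^{1/p'}\|h\|_p$. Hölder's inequality then gives $\|\Delta\|_p^2\le CQ\le C\|h\|_p^p$. This proves (2.2).

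Now let $\|y\|\le1$ and $\|y^\delta-y\|\le\delta$. The minimizer $x_\delta$ equals $\mathbf A^\dagger(\mathbf Ax_\delta)$. Put $r=\|\mathbf Ax_\delta-y^\delta\|$. Comparison with $\mathbf A^\dagger(y^\delta)$ shows that $\|\mathbf Ax_\delta\|\le\|y^\delta\|\le2$ and

$$r^2\le\delta\bigl(\|y^\delta\|^p-\|\mathbf Ax_\delta\|^p\bigr)\le p\,2^{p-1}\delta\, r.$$

Thus $\|\mathbf Ax_\delta-y\|\le C\delta$, and (2.2) applies. ∎

## 3 Besicovitch configurations

A *strip* is a set $\{(t,s)\in\mathbb R^2:\ell(t)\le s\le\ell(t)+m\}$ with $\ell$ affine and $m>0$. Fefferman's argument uses strips that are disjoint in one region and overlap heavily in another. We need $n$ such families, each compressed by a factor of order $n$, whose average is nevertheless evenly spread.

Our construction is a variant of the Perron tree; see [11] for sharp area bounds of this type. We cut at random points, which gives control of all moments on every vertical line.

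### 3.1 A random tree of strips

Fix $n\ge1$ and put $e_j(t)=(1-j/n)t+j/n$ for $0\le j\le n$. We label the nodes of a binary tree of depth $n$ by pairs $(\ell,m)$, where $\ell$ is an affine function and $m>0$. The root has the label $(0,1)$. A node $(\ell,m)$ of generation $j<n$ draws an independent variable $U$, uniform on $[1/3,2/3]$, and has the children

$$(\ell,\;Um)\qquad\text{and}\qquad\bigl(\ell+me_j-(1-U)me_{j+1},\;(1-U)m\bigr).$$

Each leaf defines a strip. Let $\nu(t,s)$ be the number of these strips that contain $(t,s)$.

**Lemma 3.1 (Compression and moments).** *The following hold.*

- (a) *For all $t$, we have $\int\nu(t,s)\,ds=1$, and $\nu(t,s)=0$ for $|s|>6(1+|t|)$.*
- (b) *For $t\ge1$, we have $\nu(t,\cdot)\le1$ almost everywhere.*
- (c) *For $t\le0$, the support of $\nu(t,\cdot)$ has measure at most $5(1-t)/n$.*
- (d) *For all $t$ and all integers $q\ge1$, we have $\mathbb E\int\nu(t,s)^q\,ds\le C_q\,n^{q-1}$.*

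*Proof.* The widths of the leaves sum to one. In generation $j$ we have $m\le(2/3)^j$, and $|e_j(t)|\le1+|t|$. This gives (a).

Fix $t$ and write $e_j=e_j(t)$. For a node $(\ell,m)$ of generation $j$, let $\nu_j(v)$ count the leaves below it whose strips contain $(t,\ell(t)+mv)$. Then $\nu_n=1_{[0,1]}$, $\nu_0=\nu(t,\cdot)$ and

$$\nu_j(v)=\nu'_{j+1}\Bigl(\frac vU\Bigr)+\nu''_{j+1}\Bigl(e_{j+1}+\frac{v-e_j}{1-U}\Bigr). \tag{3.1}$$

Here $U,\nu'_{j+1},\nu''_{j+1}$ are independent, and the last two are copies of $\nu_{j+1}$.

Suppose that $0<e_{l+1}\le\frac54e_l$ for all $j\le l<n$. Backward induction shows that $\nu_j$ is supported in $[0,e_j]$, and that the two terms in (3.1) are supported in

$$[0,\,Ue_{j+1}]\qquad\text{and}\qquad[e_j-(1-U)e_{j+1},\,e_j]. \tag{3.2}$$

For $t\ge1$ we have $0<e_{j+1}\le e_j$, so these intervals have disjoint interiors. This proves (b), and also (d) for $t\ge1$.

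From now on let $t<1$. Put $h=(1-t)/n$, so that $e_j=t+jh$. Let $k$ be the first index with $e_k\ge4h$, or $k=n$ if there is none. We have $e_k\ge1/(2n)$. Indeed, $e_k\ge\min\{4h,1\}\ge1/n$ for $t\le0$, and $e_k\ge\max\{t,h\}\ge1/(2n)$ for $t>0$.

*Step 1: generations $j\ge k$.* The function $P_j(v)=e_j\nu_j(e_jv)$ is a probability density on $[0,1]$. For $j<n$, put $r=e_{j+1}/e_j\in(1,5/4]$. Then

$$P_j(v)=\frac1rP'_{j+1}\Bigl(\frac v{rU}\Bigr)+\frac1rP''_{j+1}\Bigl(1-\frac{1-v}{r(1-U)}\Bigr). \tag{3.3}$$

Define $I_q(j)=\mathbb E\int P_j^q$ and $M_q(j)=\sup_v\mathbb EP_j(v)^q$. Both equal $1$ for $j=n$.

If $v\notin[1/6,5/6]$, then one fixed term of (3.3) vanishes for all $U$, by (3.2). If $v\in[1/6,5/6]$, then each of the two arguments in (3.3) is a random variable with density at most $10$. For the first, the density is $3rU^2/v\le3\cdot\frac54\cdot\frac49\cdot6=10$, and the second is symmetric. Therefore

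$$M_q(j)\le\max\bigl\{M_q(j+1),\;10\cdot2^qI_q(j+1)\bigr\}. \tag{3.4}$$

Next let $q\ge2$ and expand the $q$-th power of (3.3). The two pure terms contribute $r^{1-q}I_q(j+1)$ to $I_q(j)$. Given $U$, the two summands are independent, and their supporting intervals overlap in length $r-1$. Since $r^{1-q}\le1/r$ and $(r-1)r^{-q}\le1-1/r$, we obtain

$$I_q(j)\le\frac1rI_q(j+1)+\Bigl(1-\frac1r\Bigr)\sum_{l=1}^{q-1}\binom qlM_l(j+1)M_{q-l}(j+1). \tag{3.5}$$

We now use induction on $q$, starting from $I_1=1$. A uniform bound for $I_q$ gives one for $M_q$, by (3.4). Uniform bounds for $M_1,\dots,M_{q-1}$ give one for $I_q$, because (3.5) is a convex combination. Hence $I_q(j)\le C_q$, independently of $j$, $n$ and $t$. In particular,

$$\mathbb E\int\nu_k^q=e_k^{1-q}I_q(k)\le C_q(2n)^{q-1}.$$

*Step 2: generations $j<k$.* By (3.1), $\mathbb E\int\nu_j^q\le2^{q-1}\mathbb E\int\nu_{j+1}^q$. If the two terms of (3.1) always have disjoint supports, the factor $2^{q-1}$ can be dropped. It remains to bound the number of generations in which the factor is needed. For $t>0$ this is immediate, as $k\le4$.

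Let $t\le0$, and let $i$ be the last index with $e_i\le0$. Then $i<k\le i+5$, and $|e_j|\le5h$ for $i\le j\le k$. The support of $\nu_k$ has measure at most $5h$. The recursion (3.1) preserves this bound, which proves (c).

Since $5h+\frac23(25h+5h)=25h$, the functions $\nu_k,\dots,\nu_i$ are supported in $[-25h,25h]$. For $j\le i$ put $L_j=25h(2/3)^{i-j}$. We claim that $\nu_j$ is supported in $[e_j-L_j,L_j]$. This holds for $j=i$. If it holds for $j+1\le i$, then the two terms of (3.1) are supported in

$$\bigl[U(e_{j+1}-L_{j+1}),\,UL_{j+1}\bigr]\quad\text{and}\quad\bigl[e_j-(1-U)L_{j+1},\;e_j+(1-U)(L_{j+1}-e_{j+1})\bigr].$$

Both intervals lie in $[e_j-L_j,L_j]$, which proves the claim. The left end of the first minus the right end of the second equals $h-L_{j+1}$. This is positive for $j+1\le i-8$. So the factor $2^{q-1}$ is needed at most $13$ times, and (d) follows. ∎

### 3.2 Superposition

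**Proposition 3.2 (Evenly spread superposition).** *Let $n,q\ge1$ be integers, and let $w\ge0$ satisfy $\int(1+|t|)w(t)\,dt<\infty$. There are finite families of strips $\mathcal T_1,\dots,\mathcal T_n$ whose counting functions $\nu^i=\sum_{T\in\mathcal T_i}1_T$ have the following properties.*

- (a) *$\int\nu^i(t,s)\,ds=1$ for all $t$.*
- (b) *$\nu^i(t,\cdot)\le1$ almost everywhere for $t\in[1,2]$.*
- (c) *The support of $\nu^i(t,\cdot)$ has measure at most $15/n$ for $t\in[-2,-1]$.*
- (d) *The average $\rho=\frac1n\sum_i\nu^i$ satisfies, for all $0<r\le2q$,*

$$\iint w(t)\rho(t,s)^{r/2}\,ds\,dt\le C_q\int(1+|t|)w(t)\,dt.$$

*Proof.* Take $n$ independent copies of the random tree. Shift them in the $s$-direction by independent variables that are uniform on $[0,1]$. Items (a)–(c) follow from Lemma 3.1. For fixed $t$ put

$$m_l(s):=\sum_i\mathbb E\bigl(\nu^i(t,s)/n\bigr)^l=n^{1-l}\int_{s-1}^s\mathbb E\,\nu(t,v)^l\,dv.$$

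By Lemma 3.1(d), both $\sup m_l$ and $\int m_l$ are at most $C_l$. Expanding $\rho^q$ and using independence gives

$$\mathbb E\rho(t,s)^q\le\sum_{\mathcal P}\prod_{B\in\mathcal P}m_{|B|}(s),$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,q\}$. Thus $\mathbb E\int\rho^q\,ds\le C_q$ for all $t$, and some realization satisfies $\iint w\rho^q\le C_q\int w$. Finally, $\rho^{r/2}\le1_{\{\rho>0\}}+\rho^q$, and $\rho$ vanishes for $|s|>7(1+|t|)$. ∎

## 4 Smooth windows

In this section $d\ge2$, $1<p<\infty$ and $\mathbb X=L^p(\mathbb R^d)$. The window $\Omega\subseteq\mathbb R^d$ is a nonempty bounded open set with $C^1$ boundary, and $\mathbf Ax$ is the restriction of the distribution $\hat x$ to $\Omega$. Constants $C$ depend only on $p$. We put $a=\min\{p,2\}$ and $b=\max\{p,2\}$, so that $\mu=a/b$, and

$$(V,W):=\begin{cases}([1,2],\,[-2,-1])&\text{if }p\ge2,\\ ([-2,-1],\,[1,2])&\text{if }p<2.\end{cases}$$

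The proof uses data that have two different preimages. The first has bounded norm and lies mostly in the slab $t\in W$. The second may be large and lies in the slab $t\in V$. Every bounded reconstruction has to correlate with the first preimage in $W$. The second preimage shows that changing one family of strips moves the data very little.

### 4.1 Wave packets

**Lemma 4.1 (Profiles).** *For every $\eta\in(0,1)$ there are Schwartz functions $f,g,\psi$ on $\mathbb R$ such that*

$$\operatorname{supp}f\subseteq V,\qquad\hat g\in C_c^\infty(0,\infty),\qquad\hat\psi\in C_c^\infty(-\infty,0),\qquad\operatorname{Re}\langle f,\psi\rangle\ge\tfrac12,$$

*and such that $w:=|f-g|^p+|\psi|^{p'}+\eta^{-p'}|\psi|^{p'}1_{\mathbb R\setminus W}$ satisfies $\int(1+|t|)w\,dt\le C$. The constant does not depend on $\eta$.*

*Proof.* Fix a smooth function $\varphi$ supported in $W$ with $\|\varphi\|_2=1$. Approximate it in the Schwartz topology by a function $\varphi_1$ with compact spectrum. Put $\psi(t)=e^{-\mathrm i\lambda t}\varphi_1(t)$, with $\lambda$ so large that the spectrum is negative. If the approximation is close enough, then $\|\psi\|_2^2\ge3/4$ and the last two terms of $w$ satisfy the required bound.

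We claim that the differences $f-g$, with $f\in C_c^\infty(\operatorname{int}V)$ and $\hat g\in C_c^\infty(0,\infty)$, are dense in the Schwartz space. Let $u$ be a tempered distribution orthogonal to all of them. Then $u$ vanishes in the interior of $V$ and has spectrum in $(-\infty,0]$.

Convolve $u$ with a mollifier of small support. Multiply the result by a function $\chi\ne0$ with $\hat\chi\in C_c^\infty(-\infty,0)$. We obtain an $L^2$ function with spectrum in a half-line that vanishes on an interval. It is zero by the uniqueness theorem for the Hardy space $H^2$ [6, Chapter II]. Since $\chi$ has isolated zeros and the mollifier was arbitrary, $u=0$. The Hahn–Banach theorem gives the claim.

Now choose $f-g$ close to $\psi$. Because $\langle g,\psi\rangle=0$, we have $\langle f,\psi\rangle=\langle f-g,\psi\rangle$, and the remaining assertions follow. ∎

We next place these profiles on the strips. As in [5], we modulate each of them to a boundary point of $\Omega$ whose normal is parallel to the strip.

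**Proposition 4.2 (Wave packets).** *For every $\eta\in(0,1)$ there is $D=D(p,\eta)$ with the following property. For every $n\geq 1$ there are a finite index set $\mathcal T=\mathcal T_1\sqcup\dots\sqcup\mathcal T_n$, a measurable set $Z$, and functions $F_T,G_T\in L^p$ and $\Psi_T\in L^{p'}$ such that:*

- (W1) *$\mathbf AG_T=0$, and $\Psi_T$ annihilates $\ker(\mathbf A)$.*
- (W2) *$\operatorname{Re}\sum_T\langle F_T,\Psi_T\rangle\ge1/4$.*
- (W3) *$S_p(F-G;\mathcal T)\le C$, $\;S_{p'}(\Psi;\mathcal T)\le C$ and $S_{p'}(1_{Z^c}\Psi;\mathcal T)\le C\eta$.*
- (W4) *$S_p(F;\mathcal T_i)\le Dn^{-1/a}$ and $S_{p'}(1_Z\Psi;\mathcal T_i)\le Cn^{1/b-1}$ for all $i$.*

*Proof.* Take $f,g,\psi,w$ from Lemma 4.1, and apply Proposition 3.2 with $q=\lceil\max\{p,p'\}/2\rceil$. Write $z=(t,s,z')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For a strip $T$ with slope $\beta_T$ and a function $u$ on $\mathbb R$, define

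$$u_T(z):=n^{-1/2}u(t)\,k_T(s-\beta_Tt,z'). \tag{4.1}$$

Here $k_T$ is the indicator function of $\{s:(0,s)\in T\}\times[0,1]^{d-2}$.

*Step 1: norm estimates.* Proposition 3.2(a) gives $\sum_T\langle f_T,\psi_T\rangle=\langle f,\psi\rangle$. Moreover,

$$S_r(u;\mathcal T)^r=\iint|u(t)|^r\rho^{r/2},\qquad S_r(u;\mathcal T_i)^r=n^{-r/2}\iint|u(t)|^r(\nu^i)^{r/2}.$$

By Proposition 3.2(d), the functions $f_T,g_T,\psi_T$ and the slab $\{t\in W\}$ satisfy the bounds in (W3).

If $u$ is supported in $[1,2]$, then Proposition 3.2(a) and (b) give $S_r(u;\mathcal T_i)=n^{-1/2}\|u\|_r$. If $u$ is supported in $[-2,-1]$ and $1\le r\le2$, then Proposition 3.2(c) and Hölder's inequality give $\int(\nu^i)^{r/2}ds\le(15/n)^{1-r/2}$ on that interval. Hence $S_r(u;\mathcal T_i)\le4n^{-1/r}\|u\|_r$. We apply these two estimates to $f$ with $r=p$ and to $1_W\psi$ with $r=p'$. By the choice of $V$ and $W$, they give the bounds in (W4), with $D$ a multiple of $\|f\|_p$.

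*Step 2: smoothing.* Replace each $k_T$ in (4.1) by a Schwartz function with compact spectrum that is close to it in $L^p\cap L^{p'}$. There are finitely many strips. We can therefore keep all the bounds, with doubled constants, and keep $\operatorname{Re}\sum_T\langle f_T,\psi_T\rangle\ge1/3$. With $v_T=(1,\beta_T,0,\dots,0)$ we have

$$\widehat{u_T}(\zeta)=n^{-1/2}\,\hat u(\zeta\cdot v_T)\,\widehat{k_T}(\zeta_2,\dots,\zeta_d).$$

So $g_T$ has compact spectrum in $\{\zeta\cdot v_T>0\}$, and $\psi_T$ has compact spectrum in $\{\zeta\cdot v_T<0\}$.

*Step 3: modulation.* Let $\zeta_T$ maximize $\zeta\cdot v_T$ over $\overline\Omega$. Then $\zeta_T+\epsilon\operatorname{supp}\widehat{g_T}$ is disjoint from $\Omega$ for all $\epsilon>0$. The vector $v_T$ is an outer normal to the $C^1$ boundary at $\zeta_T$. Hence $\zeta_T+\epsilon\operatorname{supp}\widehat{\psi_T}\subseteq\Omega$ for all small $\epsilon>0$. Fix an $\epsilon$ that works for all $T$, and set

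$$F_T(z)=\epsilon^{d/p}e^{\mathrm i\zeta_T\cdot z}f_T(\epsilon z),\quad G_T(z)=\epsilon^{d/p}e^{\mathrm i\zeta_T\cdot z}g_T(\epsilon z),\quad\Psi_T(z)=\epsilon^{d/p'}e^{\mathrm i\zeta_T\cdot z}\psi_T(\epsilon z), \tag{4.2}$$

and $Z=\{z:\epsilon t\in W\}$. The location of the spectra gives (W1). All norms and pairings above are unchanged. ∎

### 4.2 Convergence rates

**Theorem 4.3 (Optimal rate for smooth windows).** *For every $K\ge1$ there is $c=c(p,K)>0$ such that every reconstruction method and every exhaustive class $\mathbb M\subseteq\{x:\|x\|_p\le K\}$ satisfy*

$$\operatorname{err}(\mathbb M,\delta)\ge c\,\delta^{\mu}\qquad\text{for }0<\delta\le1.$$

*Tikhonov regularization attains this rate on the exhaustive class $\mathbf A^\dagger(B_{\mathbb Y})$, for which $K=1$.*

*Proof.* The last statement is Proposition 2.3. For the lower bound we use Proposition 4.2, with $\eta$ and $n$ to be chosen. For independent random signs $\sigma=(\sigma_T)$ put

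$$y(\sigma)=\sum_{T}\sigma_T\mathbf AF_T,\qquad\Psi^i(\sigma)=\sum_{T\in\mathcal T_i}\sigma_T\Psi_T,\qquad\Psi(\sigma)=\sum_{i=1}^n\Psi^i(\sigma).$$

*Step 1: data in the unit ball.* By (W1), $y(\sigma)=\mathbf A\sum_T\sigma_T(F_T-G_T)$. So (W3), (2.1) and the Cauchy–Schwarz inequality give $\mathbb E\bigl[\|y\|^2\|\Psi\|_{p'}\bigr]\le C$. By (W2), $\operatorname{Re}\mathbb E\langle y,\Psi\rangle\ge1/4$. Therefore $\tilde y:=\Pi(\kappa y)$ satisfies

$$\operatorname{Re}\mathbb E\langle\tilde y,\Psi\rangle\ge\kappa/4-C\kappa^2\ge\kappa/8$$

for some $\kappa\in(0,1]$ that depends only on $p$. Since $\mathbb M$ is exhaustive, we can choose $x(\sigma)\in\mathbb M$ with

$$\|\mathbf Ax(\sigma)-\tilde y(\sigma)\|\le\delta/2\qquad\text{and}\qquad\operatorname{Re}\mathbb E\langle x,\Psi\rangle\ge\kappa/10.$$

*Step 2: localization.* By (W3) and (2.1), $|\mathbb E\langle x,1_{Z^c}\Psi\rangle|\le CK\eta$. We fix $\eta=\eta(p,K)$ so that this is at most $\kappa/20$. This also fixes $D$, and we obtain

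$$\frac\kappa{20}\le\sum_{i=1}^n\bigl|\mathbb E\langle x,1_Z\Psi^i\rangle\bigr|. \tag{4.3}$$

*Step 3: flipping one family.* Let $\sigma^i$ be obtained from $\sigma$ by reversing all signs in $\mathcal T_i$. It has the same distribution as $\sigma$, and $\Psi^i(\sigma^i)=-\Psi^i(\sigma)$. Hence

$$\mathbb E\langle x,1_Z\Psi^i\rangle=\tfrac12\,\mathbb E\bigl\langle x(\sigma)-x(\sigma^i),\,1_Z\Psi^i(\sigma)\bigr\rangle.$$

We also have $\|\tilde y(\sigma)-\tilde y(\sigma^i)\|\le4\|\sum_{T\in\mathcal T_i}\sigma_TF_T\|_p$. Lemma 2.2, the Cauchy–Schwarz inequality, (2.1) and (W4) now give

$$\bigl|\mathbb E\langle x,1_Z\Psi^i\rangle\bigr|\le C\operatorname{err}(\mathbb M,\delta)\Bigl(1+\frac{Dn^{-1/a}}\delta\Bigr)n^{1/b-1}.$$

Take $n=\lceil\delta^{-a}\rceil\le2\delta^{-a}$ and sum over $i$. By (4.3),

$$\kappa/20\le C(1+D)\operatorname{err}(\mathbb M,\delta)\,\delta^{-a/b}.\qquad∎$$

In particular, no right inverse of $\mathbf A$ is Hölder continuous on bounded sets with an exponent larger than $\mu$. By (2.2), the exponent $\mu$ is attained.

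### 4.3 Extensions

Convergence rates are often stated for one signal at a time, with a constant that depends on the signal. The next result covers such statements and involves no signal class.

**Corollary 4.4 (Faster rates are exceptional).** *Let $\phi\colon(0,1]\to(0,\infty)$ satisfy $\liminf_{\delta\to0}\phi(\delta)/\delta^\mu=0$. For every reconstruction method, the set*

$$\bigl\{\mathbf Ax:\;x\in\mathbb X,\ \operatorname{err}(x,\delta)=O(\phi(\delta))\text{ as }\delta\to0\bigr\}$$

*is meagre in $\mathbb Y$.*

*Proof.* This set is the union of the sets $\mathbf A(\mathbb M_k)$, $k\ge1$, where

$$\mathbb M_k=\{x:\|x\|_p\le k,\ \operatorname{err}(x,\delta)\le k\phi(\delta)\text{ for all }\delta\le1/k\}.$$

Suppose that the closure of $\mathbf A(\mathbb M_k)$ contains a closed ball with center $\mathbf Ax_0$ and radius $r>0$. Then $(\mathbb M_k-x_0)/r$ is bounded and exhaustive. On this class, the method

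$$y\mapsto\bigl(\mathbf R_{r\delta}(\mathbf Ax_0+ry)-x_0\bigr)/r$$

has error at most $k\phi(r\delta)/r$ for all small $\delta$. This contradicts Theorem 4.3. ∎

We now turn to finitely many measurements. Identify $\mathbb T^d$ with $[-\pi,\pi)^d$. Let $\mathbf A_N$ map $x\in L^p(\mathbb T^d)$ to its Fourier coefficients on $\mathbb Z^d\cap N\Omega$, again with the quotient norm on the range.

**Corollary 4.5 (Finite data).** *For every $K\ge1$ there is $c=c(p,K)>0$ with the following property. For each $\delta\in(0,1]$ there is $N_0=N_0(p,K,\Omega,\delta)$ such that, for all $N\ge N_0$, every method for $\mathbf A_N$ and every exhaustive class bounded by $K$ satisfy $\operatorname{err}(\mathbb M,\delta)\ge c\,\delta^\mu$.*

*Proof.* The proof of Theorem 4.3 uses only (W1)–(W4), for one pair $(\eta,n)$ determined by $p$, $K$ and $\delta$. In (4.2), replace $\epsilon$ by $\sqrt N$ and $\zeta_T$ by $N\zeta_T$, and periodize the resulting functions. Let $Z=\{z\in\mathbb T^d:\sqrt N\,t\in W\}$.

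The Fourier coefficients of the packet built from $u_T$ are supported in $N(\zeta_T+N^{-1/2}\operatorname{supp}\widehat{u_T})$. So (W1) holds for large $N$. Restrict each periodization to $[-\pi,\pi)^d$ and extend it by zero. By Schwartz decay, it differs from the unperiodized function by $o(1)$ in $L^p(\mathbb R^d)\cap L^{p'}(\mathbb R^d)$ as $N\to\infty$. Before periodization, the real part in (W2) is at least $1/3$. Hence (W2)–(W4) hold for large $N$, with $C$ and $D$ doubled. ∎

For finite-dimensional data, [8, Section 4.2] gives NETT the rate $O(\delta)$ in the absolute Bregman distance. Corollary 4.5 limits its conversion into a norm estimate. On uniformly bounded exhaustive classes, no choice of regularizer or similarity measure gives a norm rate $o(\delta^\mu)$ uniformly in the resolution.

## 5 Cubic windows

In this section $d\ge1$, $N\ge2$, and $\mathbb X=L^\infty(\mathbb T^d)$ with normalized measure. The operator is $\mathbf Ax=(\hat x(k))_{k\in\{0,\dots,N\}^d}$. Any translate of this cube gives the same problem after a modulation. Constants depend only on $d$.

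Put $L=(\sum_{j=1}^N1/j)^d$, which is comparable to $\log^dN$. For $k\in\{1,\dots,N\}^d$ put $v_k=(Lk_1\cdots k_d)^{-1}$, so that $\sum_kv_k=1$. With independent standard complex Gaussian variables $\gamma_k$, define

$$G(z)=\sum_k\sqrt{v_k}\,\gamma_ke^{\mathrm ik\cdot z},\qquad\Gamma(z)=\sum_kv_ke^{\mathrm ik\cdot z}.$$

Then $\mathbb E\,G(z')\overline{G(z)}=\Gamma(z'-z)$ and $\Gamma(0)=1$.

We use Stein's multiplier theorem [18] in the following form. If $|m_k|\le B$ and $(k+1)|m_{k+1}-m_k|\le B$ for all $k\ge0$, then the Fourier multiplier $(m_k)$ has norm at most $CB$ on the Hardy space $H^1(\mathbb T)$.

**Lemma 5.1 (Data norms).** *We have $\|\mathbf A\Gamma(\cdot-z)\|\le\pi^d/L$ for all $z$, and $\mathbb E\|\mathbf AG\|^2\le C$.*

*Proof.* The function $\mathrm i(\pi-t)$ on $(0,2\pi)$ has mean zero and Fourier coefficients $1/k$ for $k\neq0$. Its $d$-fold tensor product, divided by $L$, has the same data as $\Gamma$. Translating it gives the first bound.

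For the second bound, the Hahn–Banach theorem gives $\|\mathbf AG\|=\sup|\langle G,g\rangle|$, where $g$ runs over the polynomials with spectrum in $\{0,\dots,N\}^d$ and $\|g\|_1\le1$.

For $j\ge0$, let $\Lambda_j$ be the tent multiplier that equals $1$ at $2^j$ and vanishes outside $(2^{j-1},2^{j+1})$. These multipliers sum to one on the positive integers. Every signed sum $\sum_j\pm\Lambda_j$ satisfies Stein's condition with $B=4$. Apply such sums in each variable, with independent signs, and use Khintchine's inequality in each family of signs. For the tensor products $\Lambda_{\mathbf j}$, $\mathbf j\in\mathbb N_0^d$, this yields

$$\Bigl\|\Bigl(\sum_{\mathbf j}|\Lambda_{\mathbf j}g|^2\Bigr)^{1/2}\Bigr\|_1\le C\|g\|_1.$$

Let $G_{\mathbf j}$ be the part of $G$ with frequencies in the block $\prod_l[2^{j_l},2^{j_l+1})$, and put $S=(\sum_{\mathbf j}|G_{\mathbf j}|^2)^{1/2}$. The spectrum of $\Lambda_{\mathbf j}g$ meets only the blocks with index in $\mathbf j-\{0,1\}^d$. From $\langle G,g\rangle=\sum_{\mathbf j}\langle G,\Lambda_{\mathbf j}g\rangle$ and the Cauchy–Schwarz inequality we therefore get $\|\mathbf AG\|\le C\|S\|_\infty$.

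For fixed $z$, the variables $G_{\mathbf j}(z)$ are independent complex Gaussians. Their variances satisfy $\tau_{\mathbf j}\le1/L$ and $\sum\tau_{\mathbf j}=1$. Hence

$$\mathbb Ee^{LS(z)^2/2}=\prod_{\mathbf j}(1-L\tau_{\mathbf j}/2)^{-1}\le e^L.$$

By Bernstein's inequality for the vector-valued polynomial $(G_{\mathbf j})_{\mathbf j}$, the norm $\|S\|_\infty$ is at most twice the maximum of $S$ on a fixed grid with $(CN)^d$ points. Jensen's inequality now gives

$$\mathbb E\|S\|_\infty^2\le\frac8L\bigl(d\log(CN)+L\bigr)\le C.\qquad∎$$

**Theorem 5.2 (Optimal error for cubic windows).** *There are $c_d,C_d>0$ such that, for all $N\ge2$ and $\delta>0$,*

$$c_d\min\{1,\delta\log^dN\}\le\inf\operatorname{err}(\mathbb M,\delta)\le C_d\min\{1,\delta\log^dN\}.$$

*The infimum is over all reconstruction methods and all exhaustive classes, bounded or not.*

*Proof.* The zero map has error $1$ on the unit ball of $\mathbb X$, which is exhaustive. The partial Fourier sum is a linear right inverse $\mathbf B$ with norm at most $C\log^dN$. It has error at most $C\delta\log^dN$ on $\mathbf B(B_{\mathbb Y})$. This proves the upper bound.

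For the lower bound, put $\tilde y(G)=\Pi(\kappa\mathbf AG)$. Then

$$\langle\tilde y(G),G\rangle=\frac{\kappa\|G\|_2^2}{\max\{1,\kappa\|\mathbf AG\|\}}\ge\kappa\|G\|_2^2\bigl(1-\kappa\|\mathbf AG\|\bigr).$$

We have $\mathbb E\|G\|_2^2=1$ and $\mathbb E\|G\|_2^4\le2$. By Lemma 5.1, there is $\kappa=\kappa(d)\in(0,1]$ with $\mathbb E\langle\tilde y(G),G\rangle\ge\kappa/2$.

The ball $B_{\mathbb Y}$ is compact. We can therefore choose a Borel map $G\mapsto x_G\in\mathbb M$ with finitely many values such that $\|\mathbf Ax_G-\tilde y(G)\|\le\min\{\delta/2,\kappa/4\}$. Since $\mathbb E\|G\|_1\le1$,

$$\operatorname{Re}\int_{\mathbb T^d}\mathbb E\bigl[x_G(z)\overline{G(z)}\bigr]\,dz\ge\kappa/4. \tag{5.1}$$

Fix $z$. The Gaussian field $G-G(z)\Gamma(\cdot-z)$ is independent of $G(z)$. So the reflected field

$$G^z:=G-2G(z)\Gamma(\cdot-z)$$

has the same distribution as $G$, and $G^z(z)=-G(z)$. By Lemma 5.1, $\|\tilde y(G)-\tilde y(G^z)\|\le4\pi^d|G(z)|/L$. As $x_G$ takes finitely many values, Lemma 2.2 gives, for almost every $z$,

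$$\bigl|\mathbb E\bigl[x_G(z)\overline{G(z)}\bigr]\bigr|=\tfrac12\bigl|\mathbb E\bigl[(x_G(z)-x_{G^z}(z))\overline{G(z)}\bigr]\bigr|\le\operatorname{err}(\mathbb M,\delta)\Bigl(1+\frac{4\pi^d}{L\delta}\Bigr).$$

Together with (5.1), this shows that $\operatorname{err}(\mathbb M,\delta)\ge c\min\{1,L\delta\}$. ∎

## 6 Conclusion and outlook

For Fourier data on a bounded $C^1$ window in dimension $d\ge2$ and $1<p<\infty$, the best rate on a bounded exhaustive class is $\delta^{\min\{p/2,2/p\}}$. The rate $O(\delta)$ that null-space networks inherit from a complemented kernel is thus out of reach for $p\ne2$, whatever the architecture. For cubic windows in the supremum norm, nonlinear methods cannot reduce the order of the Lebesgue constant in the range $\delta\log^dN\le1$.

These results concern worst-case noise and classes that can explain all data in the unit ball. They do not exclude better rates on thin classes, such as low-dimensional image manifolds. For smooth windows, Corollary 4.4 shows that any gain in rate from learning is confined to a meagre set of data.

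Our strips are exponentially thin in $n$, and we have not estimated $N_0$ in Corollary 4.5. The sharp joint dependence on noise level and resolution for the disc is not determined here, and neither is the case $p=1$.

## References

[1] Preprints are identified below by their arXiv numbers.

[2] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis, Vol. 1.* AMS, 2000.

[3] B. O. Björnestål. Local Lipschitz continuity of the metric projection operator. *Banach Center Publ.* 4, 1979.

[4] E. W. Cheney. *Introduction to Approximation Theory.* McGraw-Hill, 1966.

[5] C. Fefferman. The multiplier problem for the ball. *Ann. of Math.* 94, 1971.

[6] J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.

[7] N. M. Gottschling, V. Antun, A. C. Hansen and B. Adcock. The troublesome kernel: on hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems. *SIAM Rev.* 67, 2025.

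[8] M. Haltmeier and L. Nguyen. Regularization of inverse problems by neural networks. arXiv:2006.03972.

[9] B. Hofmann and S. Kindermann. Classification of ill-posedness for bounded linear operators in Banach spaces. arXiv:2505.12931.

[10] N. J. Kalton. Spaces of Lipschitz and Hölder functions and their applications. *Collect. Math.* 55, 2004.

[11] U. Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.* 31, 1999.

[12] H. Li, J. Schwab, S. Antholzer and M. Haltmeier. NETT: solving inverse problems with deep neural networks. *Inverse Problems* 36, 2020.

[13] Z. Lin, S. C. Tudosie, S. Arridge, Ž. Kereta and M. Benning. Generalised deep null space networks with variational selection operators. arXiv:2612.26611.

[14] P. Mathé and B. Hofmann. Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon. arXiv:2606.26730.

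[15] A. Naor. A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces. *Mathematika* 48, 2001.

[16] H. P. Rosenthal. Projections onto translation-invariant subspaces of $L^p(G)$. *Mem. Amer. Math. Soc.* 63, 1966.

[17] J. Schwab, S. Antholzer and M. Haltmeier. Deep null space learning for inverse problems: convergence analysis and rates. *Inverse Problems* 35, 2019.

[18] E. M. Stein. Classes $H^p$, multiplicateurs et fonctions de Littlewood–Paley. *C. R. Acad. Sci. Paris* 263, 1966.
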